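# Exact quantum dynamics of an arbitrary Hamiltonian subject to GUE noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the quantum channel obtained by averaging evolution under $H+G$, where $H$ is any fixed $N\times N$ Hamiltonian and $G$ is static noise of any strength drawn from the Gaussian unitary ensemble (GUE). The result holds for every finite $N$ and all times, and consists of three explicit double contour integrals, two of which are integrated over time. The exactly solvable depolarizing channel of Okyay, Hart, Nandkishore, and Friedman is the case $H=0$. We also express every $k$-fold channel as a Fourier integral of a $2k\times2k$ determinant built from transfer matrices of the Gaudin model. As an application, we find the $N\to\infty$ survival probability at the localization transition of the unitary Rosenzweig–Porter model, along with a closed form for its late-time value. At strong coupling, the survival probability falls to half of that value before recovering.

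## 1. Introduction

Coherent errors on a quantum device act while the device is doing something else. An analog simulator or a continuously driven gate is meant to evolve under a Hamiltonian $H$, but in a given shot it evolves under $H+G$. Predicting what is measured over many shots requires the average of this evolution over the error $G$.

Okyay, Hart, Nandkishore, and Friedman [1] solved this problem for $H=0$, with $G$ drawn from the GUE of any dimension $N$. They found a depolarizing channel whose amplitude is fixed by the spectral form factor, computed the variance, and described a case-by-case procedure for higher moments. Their sequel [2] treats orthogonal and symplectic noise. Both works rely on rotation invariance, which makes the eigenvectors Haar random and independent of the eigenvalues. This fails once $H$ is not proportional to the identity.

In this work, we solve the GUE problem for *arbitrary* $H$. After a single-qubit benchmark in Sec. 2, we give the average channel (Theorem 1) and all higher moments (Theorem 2) in Sec. 3. The number of integrations does not depend on $N$, and degenerate levels are allowed. In Sec. 4 we take $N\to\infty$ for independent random levels whose spacing is comparable to the noise (Theorem 3). Proofs appear in the appendices.

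The *eigenvalue* correlations of $H+G$ have long been known exactly [3,4], including in the limit of Sec. 4 [5], and our contour integrals are modeled on those of Refs. [3,5]. The channel also requires correlations between eigenvectors at different energies. Earlier dynamical results include a large-$N$ relaxation theory [6] and an exact solution for one state coupled randomly to a background [7]. For the Rosenzweig–Porter model [8], the survival probability has been studied approximately and numerically [9,10], and the density of a single eigenpair is known exactly [11]. We know of no earlier exact expression for the channel with general $H$, or for the critical survival probability at general coupling.

Our main external tool is the triangular-integral theorem of Eynard and Prats Ferrer [12]. They used it to write mixed correlators of the two-matrix model as $N\times N$ determinants with commuting matrix entries; Ref. [13] simplifies the lowest such correlator further. We combine that theorem with the duality for characteristic polynomials [14], the Gaudin transfer matrices of Refs. [15,16], and the relation between Giambelli identities and ratios of characteristic polynomials [16,17].

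## 2. Noisy single-qubit channels

Throughout, $X=H+G$ and $\mathbb E\,G_{ij}G_{kl}=\sigma^2\delta_{il}\delta_{jk}$. The evolution depends only on $\sigma t$ and $H/\sigma$, so we set $\sigma=1$. (Reference [1] uses $\sigma^2=1/2$.) We write $H|i\rangle=h_i|i\rangle$ and
$$\operatorname{avg}(A,t)=\mathbb E\,e^{iXt}Ae^{-iXt}.$$
The law of $X$ is invariant under diagonal unitaries, which forces
$$\operatorname{avg}(A,t)=\sum_{i\ne j}c_{ij}(t)A_{ij}|i\rangle\langle j|+\sum_{i,j}p_{ij}(t)A_{jj}|i\rangle\langle i| .\tag{1}$$
The coherence factors $c_{ij}$ and transition probabilities $p_{ij}$ are matrix elements of one operator:
$$\mathcal U(t)=\mathbb E\,e^{iXt}\otimes e^{-iXt},\qquad c_{ij}=\langle ij|\mathcal U|ij\rangle,\qquad p_{ij}=\langle ij|\mathcal U|ji\rangle .\tag{2}$$

For a qubit with splitting $h=h_1-h_2$, the traceless part of $X$ is $r\,\boldsymbol n\cdot\boldsymbol\sigma/2$, with $|\boldsymbol n|=1$. The vector $r\boldsymbol n$ is Gaussian with mean $(0,0,h)$ and variance $2$ per component. Hence
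$$p_{12}=\mathbb E\,(1-n_z^2)\sin^2\frac{rt}2,\qquad \mathbb E\cos rt=\frac1h\,\partial_t\big(e^{-t^2}\sin ht\big).$$
At fixed $r$, the density of $n_z$ is proportional to $e^{hrn_z/2}$, so integration by parts gives $hr\,\mathbb E[1-n_z^2\,|\,r]=4\,\mathbb E[n_z|r]$. Therefore
$$\dot p_{12}=\frac2h\,\mathbb E\,n_z\sin rt=-\frac2{ht}\,\partial_h\mathbb E\cos rt,$$
and
$$p_{12}(t)=2\int_0^t d\tau\,e^{-\tau^2}\left[\frac{\sin h\tau}{h}+2\,\frac{h\tau\cos h\tau-\sin h\tau}{h^3}\right].\tag{3}$$
As $h\to0$, this becomes $\frac13[1-e^{-t^2}(1-2t^2)]$, in agreement with Ref. [1]. For $h\neq0$ an integral over time remains, as it will for general $N$.

## 3. Generic noisy channels

### 3.1 Ensemble-averaging procedure

We work on $n$ copies of $\mathbb C^N$. Let $\chi(z)=\det(z-H)$, let $H_m$ be $H$ acting on copy $m$, and let $R_m(z)=(z-H_m)^{-1}$. Every closed contour is counterclockwise, and $\oint$ includes the factor $1/2\pi i$.

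For $I\subseteq\{1,\dots,n\}$, put $\Pi_I^+=\sum_\pi\operatorname{sgn}(\pi)\,\pi$ and $\Pi_I^-=\sum_\pi\pi$, where $\pi$ runs over permutations of the copies in $I$. Given distinct numbers $x_1,\dots,x_n$, define
$$T^\pm(\xi;z)=\chi(z)^{\pm1}\sum_I\Bigg[\prod_{m\in I}\frac{\pm R_m(z)}{\xi-x_m}\Bigg]\Pi_I^\pm,\qquad Q_a^\pm(z)=\pm\operatorname*{Res}_{\xi=x_a}T^\pm(\xi;z).\tag{4}$$
Up to conventions, $T^\pm$ generate the one-column and one-row transfer matrices of the Gaudin model with twist $H$ [16]. They take over the role that Haar averaging plays when $H=0$. The operators $T^+$ and $Q_a^+$ are polynomials in $z$ (App. A.1).

For $n=2$, with $\mathcal S$ the SWAP operator and $\theta=1/(x_1-x_2)$,
$$\begin{aligned}Q_1^\pm&=\chi^{\pm1}\big[R_1\pm\theta R_1R_2(1\mp\mathcal S)\big],\\ Q_2^\pm&=\chi^{\pm1}\big[R_2\mp\theta R_1R_2(1\mp\mathcal S)\big].\end{aligned}\tag{5}$$
These four operators commute for all arguments, because they are functions of the commuting pair $H_1-\theta\mathcal S$ and $H_2+\theta\mathcal S$, multiplied by symmetric functions of $H_1,H_2$.

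### 3.2 Average of the noisy channel

Since $(1-\mathcal S)(1+\mathcal S)=0$, each product $Q_a^+Q_a^-$ is linear in $\theta$. We can therefore define $M_0,M_1,M_2$ by
$$Q_1^+(w_1)Q_1^-(u_1)\,Q_2^+(w_2)Q_2^-(u_2)=\sum_{k=0}^2\theta^kM_k(u_1,u_2;w_1,w_2).\tag{6}$$
On the span of $|ij\rangle$ and $|ji\rangle$, this is a product of four explicit matrices of size at most two. Set
$$\begin{aligned}F_k(t)=e^{-t^2}\oint du_1\oint du_2\;&e^{it(u_1-u_2)}\left[\frac1{t^2}+\frac1{(u_1-u_2+it)^2}\right]\\&\times M_k(u_1,u_2;u_1+it,u_2-it),\end{aligned}\tag{7}$$
where the contours are circles with $|u_2|>\|H\|$ and $|u_1|>|u_2|+|t|$.

**Theorem 1.** *For every $N$ and every Hermitian $H$, the functions $F_k$ extend to entire functions of $t$. The GUE-averaged channel is given by (1) and (2), with*
$$\mathcal U(t)=F_0(t)+i\int_0^td\tau\,F_1(\tau)-\int_0^td\tau\,(t-\tau)F_2(\tau).\tag{8}$$

The proof is in App. B. Each $F_k$ is a finite sum of residues, so the entire channel reduces to one integral of elementary functions. Levels other than $h_i$ and $h_j$ affect $c_{ij}$ and $p_{ij}$ only through the ratio $\chi(u_1+it)\chi(u_2-it)/[\chi(u_1)\chi(u_2)]$.

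For $H=0$, rotation invariance turns (1) into the depolarizing channel of Ref. [1], with amplitude $f=1-c_{ij}$. As a check at $H\ne0$, both (3) and (8) give $p_{12}=t^2-(10+h^2)t^4/12+O(t^6)$ for a qubit.

### 3.3 Variance and higher cumulants

The $k$-fold channel $\mathbb E\bigotimes_{a=1}^ke^{iXt}A_ae^{-iXt}$ is obtained by contracting the operators $A_a$ with $\mathbb E\bigotimes_{m=1}^{n}e^{it_mX}$, where $n=2k$ and $t_m=\pm t$. The variance requires $n=4$. We compute this tensor for all $n$, allowing unequal times.

Expand $T^+(\eta;z)T^-(\xi;z)$ as a sum over pairs of subsets $(I,I')$, and let $T^0(\xi,\eta;z)$ be the sum of the terms with $I\cap I'=\varnothing$. We show in App. A.1 that there is a partial-fraction expansion
$$S(\xi,\eta;z):=\frac{T^0(\xi,\eta;z)}{\xi-\eta}=\frac1{\xi-\eta}+\sum_{a,b=1}^n\frac{S_{ab}(z)}{(\xi-x_a)(\eta-x_b)},\tag{9}$$
which defines $S_{ab}$. We also need
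$$d\mu_\eta(w)=\frac{e^{(w-\eta)^2/2}\,dw}{i\sqrt{2\pi}},\qquad C_\pm(z)=\int_0^{\mp i\infty}ds\,e^{-sz+s^2/2}.$$
The entire functions $C_\pm$ equal the Cauchy transform of the standard normal density when $\pm\operatorname{Im}z>0$. Define
$$K_{ab}=\int d\mu_{x_b}(w)\left[S_{ab}(w)+\oint du\,C_\pm(x_a-u)\frac{Q_b^+(w)Q_a^-(u)}{w-u}\right].\tag{10}$$
The sign in $C_\pm$ is that of $\operatorname{Im}x_a$. The $u$ contour encloses the spectrum of $H$, and $w$ runs upward along a vertical line to its right.

**Theorem 2.** *For all $N,n\ge1$, every Hermitian $H$, and distinct nonreal $x_1,\dots,x_n$, the operators $K_{ab}$ commute and*
$$\mathbb E\bigotimes_{m=1}^n(x_m-X)^{-1}=\det\,[K_{ab}]_{a,b=1}^n.\tag{11}$$
*Consequently, for real nonzero $t_1,\dots,t_n$,*
$$\mathbb E\bigotimes_{m=1}^ne^{it_mX}=\int\prod_{m=1}^n\frac{e^{it_mx_m}\,dx_m}{2\pi|t_m|}\;\partial_{x_1}\cdots\partial_{x_n}\det\,[K_{ab}],\tag{12}$$
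*where $x_m$ runs from left to right along $\operatorname{Im}x_m=-m\operatorname{sgn}t_m$.*

The proof is in App. A.

## 4. Survival probability

Because $N$ enters (7) only through $\chi$, the large-$N$ limit can be taken directly. Let $h_1=0$ and $h_l=Ny_l$ for $l\geq2$. The $y_l$ are independent of each other and of $G$, with a common bounded density $\nu$ that is continuous and positive at $0$. Then $X/N$ is the unitary Rosenzweig–Porter model at its localization transition [8], with the energy of the initial state fixed. The relevant coupling is the golden-rule rate $\gamma=2\pi\nu(0)$.

With $I_k$ the modified Bessel function, define
$$\begin{aligned}\omega_k(t)&=e^{-t^2-\gamma t}\,(t/\gamma)^{k/2}\,I_k\big(2\sqrt{\gamma t^3}\big),\\ J_m(t)&=\frac{m!}{t^{2m}}\Big[\omega_m(t)-\sum_{j\ge1}j\,\omega_{m+1+j}(t)\Big].\end{aligned}\tag{13}$$

**Theorem 3.** *In this model, for each $t>0$, the average of $|\langle1|e^{-iXt}|1\rangle|^2$ over $G$ and $H$ converges as $N\to\infty$ to*
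$$\mathcal P(t)=J_2(t)+2\int_0^td\tau\,\tau J_3(\tau)+\int_0^td\tau\,(t-\tau)\tau^2J_4(\tau).\tag{14}$$
*The late-time limit of this function is*
$$\mathcal P(\infty)=1+\frac{\gamma^2}{10}+\frac{\gamma^4}{840}-\frac{\sqrt\pi\,\gamma}4\;{}_1F_1\Big(-\frac32;3;-\frac{\gamma^2}{16}\Big).\tag{15}$$
*As $\gamma\to\infty$ with $s,t>0$ fixed,*
$$\mathcal P(s/\gamma)\to e^{-s},\qquad\gamma^2\mathcal P(t)\to2,\qquad\gamma^2\mathcal P(\infty)\to4.\tag{16}$$

The proof is in App. C. At weak coupling, $\mathcal P(\infty)=1-\sqrt\pi\gamma/4+O(\gamma^2)$, so the state remains nearly frozen. At strong coupling, (16) describes golden-rule decay, a dip, and a recovery by a factor of two. The nonmonotonic behavior emphasized in Ref. [1] thus persists far from the rotation-invariant setting.

## 5. Outlook

We have obtained the exact average channel and all higher moments for an arbitrary Hamiltonian subject to static GUE noise. Since the formulas hold for each $H$, they can also be averaged over any distribution of $H$ independent of $G$, as in Sec. 4.

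Two questions remain open. For $k\ge2$ we have not reduced the Fourier integrals in (12) to finite time integrals like those in (8). Our argument is also specific to unitary noise, so adding a system Hamiltonian to the time-reversal-symmetric channels of Ref. [2] requires further ideas.

## Appendix A: Ensemble averaging

Here we prove Theorem 2. We first average products of determinants that carry source terms, then pass to ratios, and finally extract the resolvents as residues.

### A.1 Source terms

Let $B_1,\dots,B_n$ be $N\times N$ matrices of commuting indeterminates, subject to the rule that any product of two entries of the same $B_m$ vanishes. Let $\mathcal N$ be the linear map sending $\prod_{m\in I}\operatorname{tr}(B_mO_m)$ to $\bigotimes_{m\in I}O_m$, with the identity on the other copies. Put $\Sigma(\xi)=\sum_mB_m/(\xi-x_m)$. Expanding $\det^{\pm1}=\exp(\pm\operatorname{tr}\log)$ in cycles gives
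$$\begin{aligned}T^\pm(\xi;z)&=\mathcal N\det[z-H+\Sigma(\xi)]^{\pm1},\\ T^0(\xi,\eta;z)&=\mathcal N\,\frac{\det[z-H+\Sigma(\eta)]}{\det[z-H+\Sigma(\xi)]}.\end{aligned}\tag{A.1}$$
In particular, $T^+$ is polynomial in $z$.

Let $q(\xi)=\prod_m(\xi-x_m)$. The polynomial $q(\xi)q(\eta)(T^0-1)$ has degree at most $n$ in each of $\xi,\eta$, and it vanishes at $\xi=\eta$. Dividing it by $\xi-\eta$ proves (9).

We will need the following identity, which is of the same type as the Fay identities of Ref. [16]:
$$T^+(\eta;z)T^-(\xi;z)=(\xi-\eta+\partial_z)\,S(\xi,\eta;z).\tag{A.2}$$
To prove it, sort the terms on the left by $I\cap I'$. The disjoint terms give $T^0$. If $|I\cap I'|\ge2$, a transposition within the intersection commutes with the resolvent factors, changes the sign of $\Pi_I^+$, and fixes $\Pi_{I'}^-$. Such terms vanish.

For the terms with $I\cap I'=\{m\}$, write $\mathcal R_\xi=[z-H+\Sigma(\xi)]^{-1}$. The part of $\det\mathcal R_\xi^{\mp1}$ containing $B_m$ is
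$$\pm\det\mathcal R_\xi^{\mp1}\;\frac{\operatorname{tr}(B_m\mathcal R_\xi)}{\xi-x_m}.$$
Composition on copy $m$ combines $\operatorname{tr}(B_mO)$ and $\operatorname{tr}(B_mO')$ into $\operatorname{tr}(B_mOO')$, and the product rule for the $B$'s enforces disjointness on the other copies. If $\Lambda$ is the determinant ratio in (A.1), these terms sum to
$$-\mathcal N\Big[\Lambda\sum_m\frac{\operatorname{tr}(B_m\mathcal R_\eta\mathcal R_\xi)}{(\eta-x_m)(\xi-x_m)}\Big]=\frac{\mathcal N\big[\Lambda\operatorname{tr}(\mathcal R_\eta-\mathcal R_\xi)\big]}{\xi-\eta}=\partial_zS.$$
The first equality uses $\Sigma(\eta)-\Sigma(\xi)=\mathcal R_\eta^{-1}-\mathcal R_\xi^{-1}$. This proves (A.2).

### A.2 Products of determinants

Set $D=N+n$ and
$$P(\eta)=q(\eta)\det[\eta-X+\Sigma(\eta)],\qquad e_k(\eta)=\int d\mu_\eta(w)\,w^kq(\eta)T^+(\eta;w).$$
These are monic polynomials of degrees $D$ and $D+k$. We claim that the operators $T^+(\eta;w)$ commute for all arguments and that, for every $\ell\geq1$,
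$$\Delta(\eta)\;\mathbb E\,\mathcal N\prod_{\alpha=1}^\ell P(\eta_\alpha)=\det\,[e_k(\eta_\alpha)]_{0\le k<\ell,\;1\le\alpha\le\ell},\tag{A.3}$$
where $\Delta(\eta)=\det[\eta_\alpha^k]$ is the Vandermonde determinant.

We use Theorem 4.1 of Ref. [12], which states the following. Let $\mathcal F$ be a polynomial in two $\ell\times\ell$ matrices that is invariant under simultaneous conjugation. For diagonal matrices $z,\eta$, put
$$\overline{\mathcal F}(z,\eta)=\mathbb E\,\mathcal F(z+V^\dagger,\eta+V),$$
where $V$ is strictly upper triangular with independent standard complex Gaussian entries. Then, for real diagonal $\lambda,y$ with distinct entries,
$$\int_{\mathsf U(\ell)}dU\,\mathcal F(U\lambda U^\dagger,y)\,e^{-\operatorname{tr}yU\lambda U^\dagger}=\frac{c_\ell}{\Delta(\lambda)\Delta(y)}\sum_{\pi,\pi'}\operatorname{sgn}(\pi\pi')\,e^{-\operatorname{tr}\lambda_\pi y_{\pi'}}\,\overline{\mathcal F}(\lambda_\pi,y_{\pi'}).\tag{A.4}$$
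The subscripts denote permutations of the diagonal entries, and $c_\ell$ does not depend on $\mathcal F$.

Let $\psi$ and $\bar\psi$ be $N\times\ell$ and $\ell\times N$ Grassmann matrices, with columns $\psi_\alpha$ and rows $\bar\psi_\alpha$, respectively. Normalize their integral by $\int\exp\sum_\alpha\bar\psi_\alpha O_\alpha\psi_\alpha=\prod_\alpha\det O_\alpha$. We take
$$\mathcal F(Z,\Xi)=\det q(\Xi)\int e^{\operatorname{tr}(Z\bar\psi\psi)-\operatorname{tr}(\bar\psi H\psi)}\bigotimes_{m=1}^n\big[1-\psi(\Xi-x_m)^{-1}\bar\psi\big].$$
Its entries are polynomials. They are invariant because the substitution $\psi\to\psi g$, $\bar\psi\to g^{-1}\bar\psi$ has unit Jacobian.

Let $Y$ be an $\ell\times\ell$ GUE matrix. As in Ref. [14],
$$\mathbb E\,e^{-\operatorname{tr}\bar\psi G\psi}=e^{-\operatorname{tr}(\bar\psi\psi)^2/2}=\mathbb E\,e^{i\operatorname{tr}Y\bar\psi\psi}.$$
Together with $\bar\psi_\alpha B_m\psi_\alpha=-\operatorname{tr}(B_m\psi_\alpha\bar\psi_\alpha)$, this gives
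$$\mathbb E\,\mathcal N\prod_\alpha P(\eta_\alpha)=\mathbb E\,\mathcal F(\eta+iY,\eta).\tag{A.5}$$

In $\overline{\mathcal F}$, the matrix $V^\dagger$ occurs only in $e^{\operatorname{tr}V^\dagger\bar\psi\psi}$. Averaging therefore replaces $V$ by the strictly upper triangular part of $\bar\psi\psi$. After this replacement, the terminating geometric series gives
$$1-\psi(\eta+V-x_m)^{-1}\bar\psi=\Big(1-\frac{\psi_1\bar\psi_1}{\eta_1-x_m}\Big)\cdots\Big(1-\frac{\psi_\ell\bar\psi_\ell}{\eta_\ell-x_m}\Big).$$
The Grassmann integral now factorizes over $\alpha$:
$$\overline{\mathcal F}(z,\eta)=q(\eta_1)T^+(\eta_1;z_1)\cdots q(\eta_\ell)T^+(\eta_\ell;z_\ell).\tag{A.6}$$

For $\ell=2$, every invariant is a polynomial in the traces of $Z$, $\Xi$, $Z^2$, $\Xi^2$, and $Z\Xi$ [18]. On the pair $(z+V^\dagger,\eta+V)$, all five traces are symmetric under $(z_1,\eta_1)\leftrightarrow(z_2,\eta_2)$. Hence the operators $T^+$ commute, as is also known from Refs. [15,16]. It follows that (A.6) is symmetric in the pairs $(z_\alpha,\eta_\alpha)$ for every $\ell$.

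Now take $\eta=-iy$ with $y$ real, and diagonalize $Y-y=U\lambda U^\dagger$. The joint density of $\lambda$ and $U$ is proportional to
$$\Delta(\lambda)^2e^{-\operatorname{tr}(\lambda^2+y^2)/2-\operatorname{tr}yU\lambda U^\dagger}.$$
Apply (A.4) to $\mathcal F(iZ,-i\Xi)$, noting that $-iV$ has the same law as $V$. By the symmetry of (A.6), all permutations contribute equally to the integral over $\lambda$. With $w=i\lambda$ we obtain
$$\Delta(\eta)\,\mathbb E\,\mathcal F(\eta+iY,\eta)=\int\prod_\alpha d\mu_{\eta_\alpha}(w_\alpha)\,\Delta(w)\,\overline{\mathcal F}(w,\eta),$$
where the constant is fixed by the case $\mathcal F=1$. Both sides are polynomials, so the identity holds for all $\eta$. Inserting (A.5) and (A.6) proves (A.3).

### A.3 Ratios of determinants

Let $\mathfrak B$ be the commutative algebra generated by the operators $T^+$. Let $P_k$ be the unique multiple of $P$ of the form $\eta^{D+k}+O(\eta^{D-1})$. Let $\tilde e_k$ be the unique $\mathfrak B$-linear combination of $e_0,\dots,e_k$ of the same form.

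The left side of (A.3) is $\mathbb E\,\mathcal N\det[\eta_\alpha^kP(\eta_\alpha)]$. Unitriangular row operations on both sides give
$$\mathbb E\,\mathcal N\det[P_k(\eta_\alpha)]=\det[\tilde e_k(\eta_\alpha)].$$
Given distinct $k_1,\dots,k_n$, choose $\ell$ larger than all of them. Assign each remaining index $k<\ell$ to one of the variables $\eta_{n+1},\dots,\eta_\ell$, and extract the coefficient of that variable's $(D+k)$th power. This leaves
$$\mathbb E\,\mathcal N\det[P_{k_a}(\eta_b)]_{a,b=1}^n=\det[\tilde e_{k_a}(\eta_b)]_{a,b=1}^n.$$
For repeated indices, both sides vanish.

Next, as series in $1/\xi$,
$$\sum_{k\geq0}P_k(\eta)\,\xi^{-D-k-1}=\frac{P(\eta)}{P(\xi)(\xi-\eta)}.$$
Indeed, the right side is a multiple of $P(\eta)$ that differs from $1/(\xi-\eta)$ by a polynomial of degree less than $D$ in $\eta$. Writing $\mathcal K(\xi,\eta)=\sum_k\tilde e_k(\eta)\xi^{-D-k-1}$, we conclude that
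$$\det\Big[\frac1{\xi_a-\eta_b}\Big]\;\mathbb E\,\mathcal N\prod_{a=1}^n\frac{P(\eta_a)}{P(\xi_a)}=\det[\mathcal K(\xi_a,\eta_b)]\tag{A.7}$$
as formal series in the $1/\xi_a$.

### A.4 The kernel

For $\pm\operatorname{Im}\xi>0$, with contours as in (10), define
$$K(\xi,\eta)=\int d\mu_\eta(w)\left[S(\xi,\eta;w)+\oint du\,C_\pm(\xi-u)\frac{T^+(\eta;w)T^-(\xi;u)}{u-w}\right].\tag{A.8}$$
We show that $\mathcal K$ is the asymptotic series of $q(\eta)K/q(\xi)$ as $\xi\to\pm i\infty$.

First, for large $\pm\operatorname{Im}\xi$,
$$K=\int_0^{\mp i\infty}ds\,e^{-s\xi+s^2/2}\int d\mu_\eta(w)\,T^+(\eta;w)\oint du\,\frac{e^{su}\,T^-(\xi;u)}{u-w},\tag{A.9}$$
where the $u$ contour now encloses $w$ as well as the spectrum. The poles on the spectrum give the second term of (A.8). For the pole at $u=w$, use (A.2) and shift $w$ by $-s$ along its line. The resulting $s$ integrand is
$$-\frac{d}{ds}\left[e^{-s(\xi-\eta)}\int d\mu_\eta(w)\,S(\xi,\eta;w-s)\right].$$
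Since $S$ is bounded on that line, this integrates to the first term of (A.8).

The Taylor coefficients in $s$ of the $u$ integral in (A.9) are polynomials in $w$. By Watson's lemma, each coefficient in the asymptotic series of $q(\eta)K/q(\xi)$ is therefore a finite sum $\sum_ke_k(\eta)O_k$, with operators $O_k$ independent of $\eta$.

Now compute the same coefficients from (A.8), and let $\eta\to+\infty$ with $\operatorname{Re}w=\eta$. By (9), the first term contributes the coefficients of $1/(\xi-\eta)$, plus $O(\eta^{n-1})$. The second term contributes $O(\eta^{D-1})$. The series thus differs from $1/(\xi-\eta)$ only in degrees below $D$ in $\eta$.

The series $\mathcal K$ has both of these properties. They determine it uniquely, because a sum $\sum_ke_kO_k$ of degree less than $D$ must vanish. This proves the claim.

### A.5 From series to resolvents

Call a function of $\xi_1,\dots,\xi_n$ *admissible* if, for large $|\operatorname{Im}\xi_a|$, it is the Laplace transform along imaginary half-axes of an entire function that grows at most exponentially on those axes. The asymptotic series of an admissible function gives the Taylor series of that entire function, and hence determines it.

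Multiplication by $1/(\xi_a-x_m)$ corresponds to convolution with $e^{s_ax_m}$, so it preserves admissibility. Expand $T^-$ in partial fractions in (A.9). On the imaginary $s$ axis, the spectral poles give a term with Gaussian decay, and the pole at $u=w$ gives $e^{s\eta}$ times a bounded function. Thus $q(\eta)K/q(\xi)$ is admissible. Since its series has coefficients in the finite-dimensional algebra $\mathfrak B$, the values of $K$ lie in $\mathfrak B$ and commute.

The left side of (A.7) is also admissible. The inverse Laplace transform of $1/[P(\xi)(\xi-\eta_b)]$ is an integral around the rectangle $|\operatorname{Re}\xi|\le\|X\|+c$, $|\operatorname{Im}\xi|\le c$, where $c=1+\max(|x_m|,|\eta_b|)$. Its coefficients are bounded by a constant times
$$(1+\|X\|)\,e^{(\|X\|+c)|\operatorname{Re}s|+c|\operatorname{Im}s|},$$
and $\|X\|$ has Gaussian tails.

Hence (A.7) is an identity of functions, and it continues meromorphically to all nonreal $\xi_a$. Canceling the factors of $q$ gives
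$$\det\Big[\frac1{\xi_a-\eta_b}\Big]\;\mathbb E\,\mathcal N\prod_{a=1}^n\frac{\det[\eta_a-X+\Sigma(\eta_a)]}{\det[\xi_a-X+\Sigma(\xi_a)]}=\det[K(\xi_a,\eta_b)].$$
Take the residue at $\eta_b=x_b$ for every $b$. The $b$th residue on the left contains a factor of $B_b$, so all other occurrences of the sources drop out. The left side becomes
$$\det\Big[\frac1{\xi_a-x_b}\Big]\;\mathbb E\bigotimes_{m=1}^n\frac{\det(x_m-X)}{\det(\xi_m-X)}\,(x_m-X)^{-1}.$$
Taking the residues at $\xi_a=x_a$ now yields (11), since $K_{ab}$ is the double residue of (A.8).

Finally, on the lines specified in Theorem 2,
$$e^{itX}=\frac1{2\pi|t|}\int dx\,e^{itx}\,\partial_x(x-X)^{-1}.$$
The integral converges absolutely, with a bound independent of $X$. Fubini's theorem then gives (12). ∎

## Appendix B: Onefold average

Here we prove Theorem 1.

### B.1 A differential equation

For $n=2$, the left side of (11) is the Cauchy transform of the averaged joint spectral measure of $X\otimes1$ and $1\otimes X$. We have $(C_--C_+)/2\pi i=g$, the standard normal density. Apply Stieltjes inversion to each row of the determinant. Away from $x_1=x_2$, the measure has density
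$$\rho(x)=\prod_{a=1}^2\left[\int d\mu_{x_a}(w_a)\oint du_a\,g(x_a-u_a)\right]\det\Big[\frac1{w_b-u_a}\Big]\sum_{k=0}^2\frac{M_k(u;w)}{(x_1-x_2)^k},$$
where we used the commutativity of the operators (5).

Take $|u_a|=r>\|H\|$, and move the $w$ contours to $w_a=u_a+s_a$ with $\operatorname{Re}s_a=3r$. No poles are crossed. Since
$$g(x-u)\,d\mu_x(u+s)=e^{s(u-x)+s^2/2}\,\frac{ds}{2\pi i},$$
we find
$$\rho(x)=\sum_{k=0}^2\frac1{(x_1-x_2)^k}\int\frac{ds_1\,ds_2}{(2\pi i)^2}\,e^{-s\cdot x}\,\Phi_k(s),$$
with
$$\Phi_k(s)=e^{(s_1^2+s_2^2)/2}\oint du_1\oint du_2\,e^{s\cdot u}\det\Big[\frac1{u_b+s_b-u_a}\Big]M_k(u;u+s).$$

Multiplying by $(x_1-x_2)^2$ clears the denominators and removes the part of the measure on the diagonal. Integration by parts and Fourier inversion then give
$$\partial^2\,\mathbb E\,e^{s_1X}\otimes e^{s_2X}=\partial^2\Phi_0+\partial\Phi_1+\Phi_2,\qquad\partial=\partial_{s_1}-\partial_{s_2}.$$
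Each $\Phi_k$ is a finite sum of residues at $u=(h_i,h_j)$. It therefore continues meromorphically to $\mathbb C^2$, with poles only where some $s_a$ equals a difference $h_i-h_j$. We may thus set $s=(it,-it)$ for real $t\ne0$. With primes denoting $d/dt$,
$$\mathcal U''=\Phi_0''+i\Phi_1'-\Phi_2.\tag{B.1}$$
Here $\Phi_k$ has the same integrand as $F_k$ in (7), but both contours are small circles about the eigenvalues of $H$.

Shrinking the contours in (7), first $u_2$ and then $u_1$, picks up one additional pole, at $u_1=u_2-it$. Hence
$$F_k-\Phi_k=\oint du_2\,\big(it+\partial_{u_1}\big)M_k(u_1,u_2;u_1+it,u_2-it)\Big|_{u_1=u_2-it},\tag{B.2}$$
which is a rational function of $t$. Coefficientwise in $\theta$, we have $Q_2^+(w)=O(w^{N-1})$ and $Q_1^-(u)=O(u^{-N-1})$. In (B.2) both are evaluated at $u_2-it$, while the other two factors stay bounded. Therefore $F_k-\Phi_k=O(1/t)$ as $t\to\infty$.

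### B.2 Initial conditions

The $1/t^2$ term in (7) contributes $a_1(it)\,a_2(-it)$ to $\sum_k\theta^kF_k$, where
$$a_m(s)=\frac{e^{s^2/2}}s\oint du\,e^{su}\,Q_m^+(u+s)Q_m^-(u).$$
At large $u$,
$$Q_1^+(u+s)Q_1^-(u)=u^{-2}+\big[2H_1-2\theta\mathcal S+(N-1)s\big]u^{-3}+O(u^{-4}).$$
So $a_1$ is entire and equals $1+s(H_1-\theta\mathcal S)+O(s^2)$. Likewise, $a_2$ is entire and equals $1+s(H_2+\theta\mathcal S)+O(s^2)$.

The other term in (7) is also entire. It is $O(t^3)$, because its integrand is $e^{itu_1}$ times a function that is analytic outside the $u_1$ contour and $O(u_1^{-4})$ at infinity. Thus the $F_k$ are entire, and
$$F_0(0)=1,\qquad F_0'(0)=i(H_1-H_2),\qquad F_1(0)=0.\tag{B.3}$$

By (B.1) and (B.2), the entire function $F_0''+iF_1'-F_2-\mathcal U''$ is rational and vanishes at infinity, so it is zero. The two sides of (8) therefore have the same second derivative. By (B.3), they also have the same value and first derivative at $t=0$. ∎

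## Appendix C: The Rosenzweig–Porter limit

Here we prove Theorem 3.

### C.1 Finite times

On the state $|11\rangle$, with $w_1=u_1+it$ and $w_2=u_2-it$, the product (6) equals
$$Z\,\frac{(u_1-2\theta)(u_2+2\theta)}{u_1^3u_2^3},\qquad Z=\prod_{l\ge2}\Big(1+\frac{it}{u_1-h_l}\Big)\Big(1-\frac{it}{u_2-h_l}\Big).$$
For $t>0$, put $c=t+1/t$. We may replace the contours in (7) by the line $\operatorname{Im}u_1=-c$, traversed rightward, and the line $\operatorname{Im}u_2=c$, traversed leftward. Indeed, closing $u_1$ upward collects all of its poles. The result is $O(u_2^{-2})$ below the $u_2$ line and is singular only on the spectrum, so closing $u_2$ downward restores (7).

On these lines, $|Z|\le1$ and $\int|du|/|u|^2\le\pi t$. Hence $\langle11|F_k(t)|11\rangle$ is bounded uniformly in $N$, in the levels, and in $t$ on bounded intervals. Dominated convergence applies to the $u$ integrals and to the time integrals in (8).

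Let $d=u_1-u_2$. Each factor of $Z$ equals $1-it(d+it)/[(u_1-h_l)(u_2-h_l)]$, and
$$\int\frac{\nu(h/N)\,dh}{(u_1-h)(u_2-h)}\to-\frac{2\pi i\,\nu(0)}d.$$
By independence, as in Ref. [5], $\mathbb E\,Z\to\exp[-\gamma t(1+it/d)]$.

At fixed $d$, the remaining $u_2$ integral is the residue at $u_2=0$, namely
$$-\frac2{d^3}+\frac{12\,\theta}{d^4}-\frac{24\,\theta^2}{d^5}.$$
Close the $d$ contour upward and substitute $d=-it\zeta$. The averaged matrix elements of $F_0$, $F_1$, and $F_2$ then converge to $J_2$, $-2itJ_3$, and $-t^2J_4$, where
$$J_m(t)=\frac{m!}{t^{2m}}\oint_{|\zeta|=2}\frac{d\zeta}{\zeta^{m+1}}\Big[1-\frac1{(\zeta-1)^2}\Big]e^{t^2(\zeta-1)+\gamma t(1/\zeta-1)}.\tag{C.1}$$
The coefficient of $\zeta^k$ in the exponential is $\omega_k(t)$, so (C.1) agrees with (13). Equation (8) now gives (14).

### C.2 Late times

The substitution $z=t^2\zeta$ shows that $J_m$ is entire in $(t,\gamma)$. Shrinking the contour in (C.1) to $|\zeta|=1/2$ and collecting the residue at $\zeta=1$ shows that $J_m=O(t^{2-2m})$ as $t\to\infty$, locally uniformly in $\gamma\in\mathbb C$.

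For $\gamma>0$ we have $0\le\mathcal P\le1$, so the coefficient $\int_0^\infty\tau^2J_4\,d\tau$ of the linearly growing term in (14) must vanish. Its tail contributes $O(t^{-2})$, and therefore
$$\mathcal P(\infty)=\int_0^\infty d\tau\,\big(2\tau J_3-\tau^3J_4\big).$$
The right side is entire in $\gamma$ and may be expanded term by term. With $b=j/2$ and $y=\tau^2$, the coefficient of $\gamma^j$ is
$$\frac6{j!}\int_0^\infty dy\,y^{b-3}g_j(y),\qquad g_j(y)=\oint_{|\zeta|=2}d\zeta\,\frac{(2-\zeta)^2(1-\zeta)^{j-2}}{\zeta^{j+4}}\,e^{-y(1-\zeta)}.$$

The rational factor is $O(\zeta^{-4})$ at infinity, so $g_j=O(y^3)$ at the origin. The pole at $\zeta=1$ occurs only for $j\le1$, where it contributes a polynomial of degree $1-j$. Thus the integral converges, and it remains analytic when a factor $y^\epsilon$ with small $\epsilon$ is inserted.

Split the integral at $y=1$ and continue each piece meromorphically in $\epsilon$. The polynomial's two contributions cancel, and the pole at $\zeta=0$ gives
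$$\Gamma(b-2+\epsilon)\,[\zeta^{j+3}]\,(2-\zeta)^2(1-\zeta)^{b-\epsilon},$$
where $[\zeta^k]$ extracts a Taylor coefficient. Write $2-\zeta=1+(1-\zeta)$ and use $[\zeta^k](1-\zeta)^\beta=\Gamma(k-\beta)/[k!\,\Gamma(-\beta)]$. The coefficient of $\gamma^j$ becomes
$$\frac{12\,\Gamma(b+2)}{j!\,(j+3)!}\;\lim_{\epsilon\to0}\frac{\Gamma(b-2+\epsilon)}{\Gamma(\epsilon-b)}.$$
This equals $1$, $1/10$, and $1/840$ for $j=0,2,4$, and it vanishes for larger even $j$. For $j=2l+1$, the reflection and duplication formulas reduce it to
$$-\frac38\,\frac{\Gamma(l-3/2)}{l!\,(l+2)!}\Big(-\frac1{16}\Big)^l.$$
Summing over $l$ gives (15).

### C.3 Strong coupling

The Bessel series reads
$$\omega_k(\tau)=e^{-\tau^2-\gamma\tau}\,\tau^{2k}\sum_{l\ge0}\frac{(\gamma\tau^3)^l}{l!\,(k+l)!}.$$
The sum is at most $e^{2\sqrt{\gamma\tau^3}}/k!$, and $2\sqrt{\gamma\tau^3}\le\gamma\tau/2+2\tau^2$. Hence $|J_m(\tau)|\le C\,e^{-\gamma\tau/2}$ for $0<\tau\le t$, with $C$ depending only on $m$ and $t$. The same series gives $J_m(s/\gamma)\to e^{-s}$. Rescaling $\tau$ by $\gamma$ in (14) and applying dominated convergence proves the first two limits in (16).

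For the third, the standard large-argument expansion of ${}_1F_1$ gives
$$\frac{\sqrt\pi\,\gamma}4\;{}_1F_1\Big(-\frac32;3;-\frac{\gamma^2}{16}\Big)=\frac{\gamma^4}{840}+\frac{\gamma^2}{10}+1-\frac4{\gamma^2}+O(\gamma^{-4}).$$
Inserting this into (15) completes the proof. ∎
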